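# Robust Active Distillation with Batches: An Exact Linear-Time Solution and Near-Tight Bounds for Submodular Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that queries an imperfect teacher needs points that are both informative and correctly labeled. Baykal et al. (2023) model this as a game against an adversary who places $m$ teacher mistakes among $n$ points. They solve it for a single query, assuming sorted gains and a nonnegative game value. We remove all three restrictions. For every batch size, arbitrary losses and arbitrary per-class quotas, we compute an exactly optimal sampling distribution in $O(n)$ time from unsorted input. The best previous bound we know of for arbitrary losses is $O(n^2)$, with a single class.

We then allow any monotone submodular gain and any matroid constraint of rank $b$. If the number of mistakes is bounded in expectation, we attain the optimal factor $1-1/e$. If it is bounded with certainty and there are no losses, the best polynomial-time approximation ratio is $\min\{b^{1/2},m^{1/3}\}$, up to logarithmic factors. Under a plain cardinality constraint it is $\min\{b^{1/2},1+m/b\}$, again up to logarithmic factors.

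## 1 Introduction

In active distillation, a small student model chooses which unlabeled inputs to send to an expensive teacher. The inputs that the student finds hardest are the most useful, but the teacher is also most likely to get them wrong. Baykal et al. (2023) treat this conflict as a zero-sum game. Point $i$ yields a gain $g_i$ if it is labeled correctly and a loss $\ell_i$ otherwise, and an adversary decides where the mistakes fall. Their main theorem gives the optimal distribution of one query.

Queries are made in batches, and this raises two difficulties. First, a point can be queried only once, so rescaling the one-query solution may be infeasible. Second, similar points are redundant. The value of a batch is therefore often modeled by a submodular function (Wei et al., 2015).

The first difficulty has been studied under other names. The additive batch game is a security game with multiple attacker resources, which Korzhyk et al. (2011) solve in quadratic time. Linear-time algorithms are known when all losses are zero (Emadi & Bhattacharya, 2020; Constantinescu & Wattenhofer, 2025). Clanin & Bhattacharya (2022, Sec. 2.5) explain why the zero-loss argument does not carry over: gains and losses may order the points differently.

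For the second difficulty, a mixed strategy within $1-1/e$ of optimal can be computed against an explicit list of submodular objectives (Krause et al., 2011; Chen et al., 2017; Kawase & Sumita, 2019). Our list has $\binom nm$ entries. Wilder (2018) handles long lists, given an oracle for the adversary's best response. Here that response is a size-constrained submodular minimization, which is hard even to approximate (Svitkina & Fleischer, 2011). Other deletion models use a different order of play: the adversary sees the chosen set (Orlin et al., 2018), or the learner chooses again after the deletions (Dütting et al., 2022).

Our contributions are:

1. An exact $O(n)$-time solution of the additive game for all batch sizes, losses and class quotas (Theorem 1).
2. The optimal factor $1-1/e$ for submodular gains when mistakes are bounded in expectation (Theorem 2).
3. An $O(\min\{b^{1/2},1+m^{1/3}\})$-approximation when mistakes are bounded with certainty, using no best-response oracle (Theorem 3).
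4. Lower bounds that match Theorem 3 up to logarithmic factors (Theorem 4).

## 2 Problem Statement

### 2.1 Batch Distillation

The feasible batches are the bases of a loopless matroid $M$ on $[n]$ of rank $b\ge1$. Examples are all sets of size $b$, or all sets with a prescribed number of points from each predicted class. Write $\mathrm{rk}$ for the rank function and $P(M)$ for the convex hull of the independent sets.

The learner draws a batch $S$ from a distribution of its choice. The adversary knows this distribution, but not the draw, and picks the set $D$ of mislabeled points. The payoff is $U_1(S,D)$, where
$$U_\kappa(S,D)=\kappa f(S\setminus D)+\sum_{i\in S\setminus D}g_i-\sum_{i\in S\cap D}\ell_i .$$
Here $g_i,\ell_i\ge0$, and $f$ is monotone and submodular with $f(\emptyset)=0$. We access $f$ through a value oracle and $M$ through an independence oracle.

A **hard budget** requires $|D|\le m$. A **mean budget** allows any random $D$ with $\mathbb E|D|\le m$.

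When $f=0$, only marginal probabilities matter, and the two budgets agree for integer $m$. Let $\Delta_k=\{q\in[0,1]^n:\sum_iq_i=k\}$ and $a_i=g_i+\ell_i$. Suppose that nonempty classes $C_1,\dots,C_J$ partition $[n]$ and have quotas $b_j\in[0,|C_j|]$. The game becomes
$$\max_{\substack{p\in[0,1]^n\\ p(C_j)=b_j\ \forall j}}\ \min_{q\in\Delta_m}\ \sum_i p_i(g_i-a_iq_i).\tag{1}$$

### 2.2 Research Gap

Theorem 1 of Baykal et al. treats (1) with one class and $b=1$. Assume $g_1\ge\dots\ge g_n>0$, and put $G_k=\sum_{i\le k}g_i/a_i$ and $H_k=\sum_{i\le k}1/a_i$. Their theorem says that, if $G_n\ge m$, it is optimal to play $p_i=1/(H_{k^*}a_i)$ on the first $k^*$ points, where $k^*$ maximizes $(G_k-m)/H_k$.

For batches they use $\min\{bp_i,1\}$, which they justify only when no coordinate is clipped. Quotas, redundancy and the case $G_n<m$ are not covered.

## 3 Robust Batch Distillation

### 3.1 Background

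We use the following published results.

**(B1) Selection.** Medians and weighted quantiles can be found in linear time (Blum et al., 1973).

**(B2) Lovász extension** (Lovász, 1983). Let $F$ be submodular with marginal values in $[-v,v]$, and let $D_\theta(q)=\{i:q_i>\theta\}$. Then $q\mapsto\int_0^1F(D_\theta(q))\,d\theta$ is a convex extension of $F$ to $[0,1]^n$. A subgradient with entries in $[-v,v]$ can be found with $n+1$ evaluations.

**(B3) Online gradient descent** (Zinkevich, 2003). On a convex set of diameter $d_0$, with subgradients of norm at most $G_0$, the average regret over $T_0$ convex losses is at most $d_0G_0/\sqrt{T_0}$.

**(B4) Submodular maximization.** Let $F\ge0$ be monotone submodular. Greedy finds a base with at least half the maximum value (Fisher et al., 1978). Now let $w$ be additive, and let all singleton values of $F$ and $w$ have magnitude at most $v$. In polynomial time one can find a base $S$ such that, with high probability,
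$$F(S)+w(S)\ge(1-1/e)F(O)+w(O)-\varepsilon v$$
for every base $O$ (Sviridenko et al., 2017, Theorem 3.1).

**(B5) Swap rounding** (Chekuri et al., 2010). Given $x\in P(M)$, one can efficiently draw an independent set $S$ with the following property. For every monotone submodular $F$, $\mathbb EF(S)$ is at least the expectation of $F$ when points are included independently with probabilities $x_i$.

**(B6) Matroids** (Schrijver, 2003, Chs. 40 and 42). One can separate over $P(M)$ in polynomial time. The unions of $\alpha$ independent sets form a matroid in which a set $L$ has rank $\min_{Z\subseteq L}\big(|L\setminus Z|+\alpha\,\mathrm{rk}(Z)\big)$. Such unions can be recognized and partitioned in polynomial time.

### 3.2 Our Approach

We begin with the additive game. Let $u_i(t)=\min\{1,t/a_i\}$ and define
$$L_j(t,\lambda)=\lambda b_j+\sum_{i\in C_j}\Big[u_i(t)(g_i-\lambda)_++(1-u_i(t))(-\ell_i-\lambda)_+\Big],$$
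$$\Phi(t)=-mt+\sum_j\min_\lambda L_j(t,\lambda).$$

**Theorem 1.** *Suppose that all $a_i>0$ and $m\in[0,n]$. Let $t^*$ maximize $\Phi$ on $[0,\max_ia_i]$, and let $\lambda_j$ minimize $L_j(t^*,\cdot)$. The value of (1) is $\Phi(t^*)$, and an optimal solution is given, for $i\in C_j$, by*
$$p_i^*=\begin{cases}0&\text{if } g_i<\lambda_j,\\ u_i(t^*)&\text{if } -\ell_i<\lambda_j<g_i,\\ 1&\text{if } \lambda_j<-\ell_i.\end{cases}$$
*Points with $g_i=\lambda_j$ take values in $[0,u_i(t^*)]$ and points with $-\ell_i=\lambda_j$ take values in $[u_i(t^*),1]$, in any way that meets the quota. The value and $p^*$ can be computed deterministically from unsorted input with $O(n)$ arithmetic operations and comparisons, for any number of classes.*

Full proofs of all the theorems are in the Appendix.

*Proof sketch.* For fixed $t$, each class solves a fractional knapsack problem with two pieces per point. The order of the pieces does not depend on $t$, and the total length of each prefix is nondecreasing in $t$. One comparison with $t^*$ therefore decides whether a prefix fits. Two well-chosen comparisons settle a constant fraction of all remaining decisions. ∎

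For one class, threshold descriptions of equilibria appear in Korzhyk et al. (2011) and Clanin & Bhattacharya (2022). The linear running time is the new part. It uses prune-and-search in the style of Megiddo (1983) and Dyer (1984).

**Submodular gains, mean budget.** Let $\mathrm{OPT}_\kappa$ be the value of the mean-budget game with payoff $U_\kappa$, and let $v=\max_i(f(\{i\})+a_i)$.

**Theorem 2.** *In time polynomial in $n$ and $1/\varepsilon$, one can compute a distribution over bases that, with high probability, satisfies*
$$\mathbb E\,U_1(S,D)\ge \mathrm{OPT}_{1-1/e}-\varepsilon v$$
*for every random $D$ with $\mathbb E|D|\le m$.*

Only the submodular term is discounted. The constant $1-1/e$ cannot be improved with polynomially many queries, even for $m=0$ (Nemhauser & Wolsey, 1978).

*Proof sketch.* For given error marginals, the worst joint distribution is supported on a chain of sets. The adversary's problem is therefore convex, and we run gradient descent against approximate best responses. ∎

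This proof combines known tools. Gradient descent on the Lovász extension is used by Hazan & Kale (2012), and related best-response schemes by Chen et al. (2017) and Adibi et al. (2022).

**Submodular gains, hard budget.** Here we take $\ell=0$ and absorb $g$ into $f$. Section 4 shows that no multiplicative guarantee is possible with general losses. For integer $m\ge0$, let
$$V=\max_\sigma\min_{|D|\le m}\mathbb E_{S\sim\sigma}f(S\setminus D).$$
An algorithm has *ratio* $\alpha$ if its random batch earns at least $V/\alpha$ in expectation against every $D$ with $|D|\le m$.

**Theorem 3.** *For every matroid, a polynomial-time algorithm has ratio $O(\min\{\sqrt b,\,1+m^{1/3}\})$. Under a cardinality constraint, one has ratio $O(\min\{\sqrt b,\,1+m/b\})$.*

*Proof sketch.* First solve the mean-budget game. If this earns much less than $V/\alpha$, the adversary's chain must exceed size $m$ almost always, although its mean size is at most $m$. Its median set $N$ then has only $m+O(m/\alpha)$ points, and it carries most of the value.

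It remains to play on $N$, where only $r=O(m/\alpha)$ points are labeled correctly. We approximate such games within $O(\sqrt r)$, using a linear program for individually valuable points and matroid union for the rest. Balancing $\alpha$ against $\sqrt{m/\alpha}$ gives $m^{1/3}$.

For the bound $\sqrt b$, we set aside the valuable points first. We then show that such a set $N$ can exist only if $b=\Omega(\alpha^2)$. ∎

### 3.3 Implementation Details

With integer quotas, dependent rounding within each class turns $p^*$ into a batch that meets every quota exactly. In Theorem 3 we describe distributions over independent sets, since extending a set to a base cannot reduce its payoff. None of the algorithms needs to know $V$.

## 4 Results

Both bounds in Theorem 3 are nearly optimal.

**Theorem 4.** *Fix $d\ge1$, let $b,m\ge1$, and put $\Lambda=\log(2m+b)$. Consider any randomized algorithm that makes at most $n^d$ value queries. On instances with $n\le 2m+b$, its worst-case ratio is*

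- *$\Omega_d\big(\min\{\sqrt{b/\Lambda},\ m/b\}\big)$ under a cardinality constraint;*
- *$\Omega_d\big(\min\{\sqrt{b/\Lambda},\ (m/\Lambda)^{1/3}\}\big)$ under quotas with at most two classes.*

*With positive losses, there are instances of positive value on which the algorithm's worst-case expected payoff is negative.*

*Proof sketch.* We hide a set $R$ of mutually redundant points, using the rank function of Svitkina & Fleischer (2011), and add a small additive gain. A learner who knows $R$ can protect itself by sometimes querying all of $R$. An efficient learner cannot find $R$, and earns little when only $R$ is labeled correctly. ∎

In particular, the constant-factor guarantee of Wilder (2018) cannot be obtained from value queries to $f$ alone. The table compares our results with the closest earlier ones that we know.

| Setting | Earlier | This paper |
|---|---|---|
| Additive, $b=1$ | $O(n\log n)$, if $G_n\ge m$ | $O(n)$, no condition |
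| Additive, any $b$, any losses | $O(n^2)$, one class | $O(n)$, any quotas |
| Submodular, mean budget | needs a list or a best-response oracle | $1-1/e$, optimal |
| Submodular, hard budget, matroid | needs a list or a best-response oracle | $\tilde\Theta(\min\{b^{1/2},m^{1/3}\})$ |
| Submodular, hard budget, cardinality | needs a list or a best-response oracle | $\tilde\Theta(\min\{b^{1/2},1+m/b\})$ |

In the last row, the bounds agree up to a constant whenever $b\ge m^{2/3}\Lambda^{1/3}$.

## 5 Conclusion

The additive distillation game can be solved exactly in linear time for every batch size. With submodular gains, the form of the error budget determines the difficulty. A mean budget admits the same factor as ordinary submodular maximization, while a hard budget can force a polynomial loss.

**Limitations and future work.** Theorems 3 and 4 differ by a factor of $O(\sqrt\Lambda)$, and we have not optimized constants. The submodular algorithms run in polynomial time but are far from linear. All guarantees concern the payoff of the game, and we make no claim about the student's test accuracy.

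## Reproducibility Statement

The paper contains no experiments. The external results used in the proofs are stated in Sec. 3.1, and the algorithms are specified in the Appendix.

## Appendix A: Proofs & Additional Analysis

### A.1 Proof of Theorem 1

**The formula.** For $z\in[0,\max_i a_i]^n$ we have the standard identity (see Ogryczak & Tamir, 2003)
$$\max_{q\in\Delta_m}\sum_iq_iz_i=\min_{0\le t\le\max_ia_i}\Big[mt+\sum_i(z_i-t)_+\Big].$$
Every $t$ gives an upper bound. Equality holds when $t$ is the $\lceil m\rceil$-th largest $z_i$, or the largest if $m=0$. Taking $z_i=a_ip_i$, the worst-case payoff of $p$ is
$$\max_{0\le t\le\max_ia_i}\Big[-mt+\sum_i\phi_{i,t}(p_i)\Big],\qquad \phi_{i,t}(x)=g_ix-(a_ix-t)_+ .\tag{2}$$

On $[0,1]$, the concave function $\phi_{i,t}$ has two *pieces*. The first has slope $g_i$ and length $u_i(t)$. The second has slope $-\ell_i<g_i$ and length $1-u_i(t)$. Hence, for feasible $p$ and any $\lambda$,
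$$\sum_{i\in C_j}\phi_{i,t}(p_i)=\lambda b_j+\sum_{i\in C_j}\big(\phi_{i,t}(p_i)-\lambda p_i\big)\le L_j(t,\lambda).$$
Equality holds if the pieces with slope above $\lambda$ are full and those with slope below $\lambda$ are empty.

By its one-sided derivatives, $L_j(t,\cdot)$ is minimized at $\lambda$ exactly when, in class $j$,
$$\text{total length of pieces with slope}>\lambda\ \ \le\ b_j\ \le\ \ \text{total length of pieces with slope}\ge\lambda.\tag{3}$$
So the ties in the theorem can be resolved to meet the quotas. By (2), every feasible $p$ earns at most $\max\Phi$ in the worst case, and $p^*$ earns at least $\Phi(t^*)$.

**Invariants of the algorithm.** Order the pieces of each class by decreasing slope, breaking ties by index. We only compare pieces in this order and never sort them. Each point contributes $0$, $u_i(t)$ or $1$ to the length of a prefix. Thus every prefix length is continuous and nondecreasing in $t$.

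We maintain an interval $I$ that contains a maximizer of $\Phi$. For each class we also maintain a nonempty *window* $W_j$ of consecutive pieces such that, for all $t\in I$,
$$\text{length before }W_j\ \le\ b_j\ \le\ \text{length through the end of }W_j.\tag{4}$$
Initially $I=[0,\max_ia_i]$ and each window holds all the pieces of its class. By (3) and (4), for each $t\in I$ the slope of some piece in $W_j$ minimizes $L_j(t,\cdot)$.

Call a point *kinked* if $a_i$ lies in the interior of $I$. Call a class *open* if $|W_j|\ge2$. Set
$$\Psi=\#\{\text{kinked points}\}+\sum_j(|W_j|-1).$$

The piece lengths of unkinked points are affine on $I$. For each open class, we store its window, its kinked points and two affine functions. These are the sums of length and of length times slope over the unkinked pieces before the window. This data determines $L_j(t,\lambda)$ for $t\in I$ and every slope $\lambda$ in the window.

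In the other classes $\lambda_j$ is fixed. We merge all their affine terms into one function and list their kinked terms separately. The whole representation has size $O(\Psi+1)$. It is updated in constant time whenever a point, piece or class changes status.

**Testing $t_0\in I$.** In each open class, find a minimizer $\lambda_j$ of $L_j(t_0,\cdot)$ by weighted selection in the window. The concave function $-mt+\sum_jL_j(t,\lambda_j)$ dominates $\Phi$ and equals it at $t_0$. Compute a supergradient $s$ at $t_0$ of its restriction to $I$. Then $\Phi(t)\le\Phi(t_0)+s(t-t_0)$ on $I$.

Replace $I$ by $I\cap[t_0,\infty)$ if $s\ge0$, and by $I\cap(-\infty,t_0]$ otherwise. This retains a maximizer and takes $O(\Psi+1)$ time.

**One round.** While $\Psi>0$, perform the following steps, skipping any that are vacuous.

1. Test the median of the $a_i$ over kinked points. At most half of these points remain kinked.
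2. Split each open window at its median. Let $P_j(t)$ be the length through the end of its first half. Find $\tau_j\in I$ such that, within $I$, $P_j(t)\le b_j$ for $t<\tau_j$ and $P_j(t)\ge b_j$ for $t>\tau_j$. To do so, repeatedly evaluate $P_j$ at its median remaining kink, discard one side, and merge the terms that become affine. This takes time linear in the stored size of the class.
3. Test a weighted median of the $\tau_j$, with weights $|W_j|-1$. For classes carrying at least half the weight, $\tau_j$ is no longer interior to $I$. In each of them, either $P_j\ge b_j$ throughout $I$ or $P_j\le b_j$ throughout $I$. Keep the first half of the window in the former case, and the second half otherwise.

Step 3 preserves (4), and it at least halves $|W_j|-1$ in those classes. A round therefore costs $O(\Psi)$ and multiplies $\Psi$ by at most $3/4$. Initially $\Psi\le3n$, so the total cost is $O(n)$.

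When $\Psi=0$, the function $\Phi$ is affine on $I$, so an endpoint serves as $t^*$. One more weighted selection per class gives $p^*$. ∎

### A.2 Proof of Theorem 2

Let $Q=\{q\in[0,1]^n:\sum_iq_i\le m\}$ and $\hat U_\kappa(S,q)=\int_0^1U_\kappa(S,D_\theta(q))\,d\theta$. We use the following claim, which is needed again in A.3.

**Claim 5.** *Let $\kappa\in[0,1]$, $\eta>0$ and $\eta'\ge0$. Suppose that for any $q\in Q$ we can find a base $S$ with $\hat U_1(S,q)\ge\hat U_\kappa(O,q)-\eta'$ for all bases $O$. With $O(1+(nv/\eta)^2)$ such calls, we can compute a number $A$, a distribution $\sigma$ and a point $\bar q\in Q$ such that:*

- *$\sigma$ earns at least $A-\eta$ against every mean-budget adversary;*
- *$\hat U_\kappa(O,\bar q)\le A+\eta'$ for every base $O$.*

For fixed $q$, the function $\hat U_1(\cdot,q)$ is the sum of the monotone submodular function $\int_0^1 f(\cdot\setminus D_\theta(q))\,d\theta$ and an additive function with weights $g_i-a_iq_i$. It can be evaluated with $n+1$ queries. So (B4) supplies the required calls with $\kappa=1-1/e$ and $\eta'=\varepsilon v/2$. Repeating each call and keeping the best base makes all calls succeed with high probability.

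The random set $D_\theta(\bar q)$, with $\theta$ uniform in $[0,1]$, obeys the mean budget. Hence $\mathrm{OPT}_{1-1/e}\le A+\eta'$. Taking $\eta=\varepsilon v/2$ proves the theorem. ∎

*Proof of Claim 5.* The function $D\mapsto U_\kappa(S,D)$ is submodular with marginal values in $[-v,0]$. By (B2), $\hat U_\kappa(S,\cdot)$ is convex.

Run (B3) on $Q$. In round $s$, let $S_s$ be the response to the current point $q_s$, and use the loss $\hat U_1(S_s,\cdot)$. The diameter is at most $\sqrt n$ and subgradients have norm at most $v\sqrt n$. After the stated number of rounds, the average regret is at most $\eta$.

Let $A$ be the average of the values $\hat U_1(S_s,q_s)$. Let $\sigma$ be uniform on the $S_s$, and let $\bar q$ be the average of the $q_s$. If a random $D$ has marginals $q\in Q$, Jensen's inequality and the regret bound give
$$\mathbb E\,U_1(S,D)\ge\operatorname{avg}_s\hat U_1(S_s,q)\ge A-\eta .$$
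By convexity, $\hat U_\kappa(O,\bar q)\le\operatorname{avg}_s\hat U_\kappa(O,q_s)\le A+\eta'$. ∎

### A.3 Proof of Theorem 3

Write $v_i=f(\{i\})$. Let $V(W,k)$ be the value of the game restricted to $W\subseteq[n]$ with hard budget $k$. The corresponding value for the additive gains $v_i$ is
$$V_+(W,k)=\max_{x\in P(M)}\ \min_{|D|\le k}\ \sum_{i\in W\setminus D}x_iv_i .$$
This is a linear program with polynomial-time separation, so we can solve it exactly. Put $V_+=V_+([n],m)$. Since $\max_{i\in S}v_i\le f(S)\le\sum_{i\in S}v_i$, we have $V\le V_+\le bV$. We may assume $V>0$.

We also need a simple upper bound. Suppose that $r=|W|-k\ge1$, that $Z\subseteq W$ has at least $r$ points, and that $v_i\le\tau$ on $Z$. The adversary can mislabel all of $W$ except a uniformly random $r$-subset of $Z$. An independent set has at most $\mathrm{rk}(Z)$ points in $Z$, so
$$V(W,k)\le \tau\,r\,\mathrm{rk}(Z)/|Z| .\tag{5}$$

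We state three claims, deduce the theorem, and then prove the claims.

**Claim 6 (a good strategy or a small core).** *Given $W$, $k\ge0$ and $\eta>0$, we can compute a number $A\ge0$, a strategy $\sigma$ on $W$ and a set $N\subseteq W$, in time polynomial in $n$ and $\max_{i\in W}v_i/\eta$, such that:*

- *(a) $\sigma$ earns at least $A-\eta$ whenever $|D\cap W|\le k$;*
- *(b) $V(N,k)\ge V(W,k)-4A$;*
- *(c) $(|N|-k)\,V(W,k)\le4Ak$.*

**Claim 7 (valuable points).** *Given $W$ and $T,\tau>0$, let $H=\{i\in W:v_i>\tau\}$ and $L=W\setminus H$. In polynomial time we can compute $x\in P(M)$ and an integer $k\ge-1$ such that:*

- *(a) every $D$ with $|D|\le m$ satisfies $\sum_{i\in H\setminus D}x_iv_i\ge T$ or $|D\cap L|\le k$;*
- *(b) if $k\ge0$, then $V(L,k)\ge V(W,m)-T$.*

*In addition:*

- *(c) swap rounding of any $y\in P(M)$ earns at least $\frac12\min\{\tau,\sum_{i\in H\setminus D}y_iv_i\}$ against each $D$.*

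**Claim 8 (few correct labels).** *Let $\alpha\le n$ be a positive integer, and suppose that $1\le|W|-m\le\alpha^2$. In polynomial time we can sample from a strategy that earns at least $V(W,m)/(32\alpha)$ against every $D$ with $|D|\le m$.*

**The bound $O(\sqrt b)$.** Try $T=V_+/2,V_+/4,\dots$ in turn, with $\tau=T/\sqrt b$. Apply Claim 7 to $W=[n]$.

- If $k=-1$, accept $T$ and output the swap rounding of $x$.
- Otherwise apply Claim 6 to $(L,k)$ with $\eta=\tau/16$. This takes polynomial time because $v_i\le\tau$ on $L$. If $A\ge\tau/8$, accept $T$ and output an equal mixture of $\sigma$ and the swap rounding of $x$.

By Claims 6(a), 7(a) and 7(c), an accepted $T$ earns at least $\tau/32$ against every admissible $D$.

We show that every $T\le V/2$ is accepted. Suppose not. Then $k\ge0$, $V(L,k)\ge T$ and $A<\tau/8\le T/8$. Claim 6(b) gives $V(N,k)>T/2$, and in particular $r=|N|-k\ge1$. Claim 6(c) gives
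$$\frac r{|N|}\le\frac{4A}T<\frac1{2\sqrt b}.$$
Now (5), with both $W$ and $Z$ equal to $N$, gives $V(N,k)<\tau\sqrt b/2=T/2$. This is a contradiction.

The search therefore stops after $O(1+\log b)$ trials, at some $T\ge V/4$. The ratio is at most $128\sqrt b$.

**The bounds in terms of $m$.** We first control the largest singleton value. Let $f'=\min\{f,nbV_+\}$, which is monotone submodular and at most $f$. Consider an equal mixture of an optimal strategy for $f$ and a uniformly random singleton.

- If some $i\notin D$ has $v_i\ge nV_+$, the singleton earns at least $V_+\ge V$ under $f'$.
- Otherwise $f'(S\setminus D)=f(S\setminus D)$ for every independent $S$.

So the game for $f'$ has value at least $V/2$. At the cost of a factor 2, replace $f$ by $f'$, and let $v_i,V,V_+$ refer to the new function. Now $\max_iv_i\le2nb^2V$.

Fix a positive integer $\alpha\le n$. Apply Claim 6 to $([n],m)$ with $\eta=V_+/(16b\alpha)\le V/(16\alpha)$, which takes polynomial time. If $A\ge V/(8\alpha)$, then $\sigma$ earns at least $V/(16\alpha)$. Otherwise parts (b) and (c) give
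$$V(N,m)\ge V/2,\qquad 1\le|N|-m\le m/(2\alpha).\tag{6}$$
We need not know which case holds. It suffices to mix $\sigma$ equally with a strategy that is good under (6).

For a general matroid, take $\alpha=\max\{1,\lceil m^{1/3}\rceil\}$. Use Claim 8 on $N$ if its size condition holds, and an arbitrary strategy otherwise. Under (6) the condition holds, and the strategy earns at least $V/(64\alpha)$.

For a cardinality constraint, take $\alpha=1$. Split $N$ into $\lceil|N|/b\rceil$ sets of size at most $b$ and choose one uniformly. Under (6), subadditivity shows that this earns at least
$$\frac{f(N\setminus D)}{\lceil |N|/b\rceil}\ge\frac{V/2}{1+3m/(2b)} .$$

Running whichever algorithm has the better bound proves the theorem. ∎

*Proof of Claim 6.* Apply Claim 5 on $W$ with budget $k$. Use greedy responses, so that $\kappa=1/2$ and $\eta'=0$. This gives (a). Writing $D_\theta=D_\theta(\bar q)$, it also gives
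$$\int_0^1f(O\setminus D_\theta)\,d\theta\le2A\quad\text{for every independent }O\subseteq W.\tag{7}$$

Let $N=D_{1/2}$. For $\theta\ge1/2$ we have $D_\theta\subseteq N$, so (7) implies $f(O\setminus N)\le4A$. By subadditivity, intersecting the batches of an optimal strategy with $N$ loses at most $4A$. This proves (b).

Let $\pi$ be the measure of $\{\theta:|D_\theta|\le k\}$. An optimal strategy earns at least $V(W,k)$ against each such $D_\theta$. Averaging (7) over that strategy gives $\pi V(W,k)\le2A$.

Part (c) is trivial unless $|N|>k$. In that case, $|D_\theta|-k$ is at least $|N|-k$ for $\theta\le1/2$. It is at least $-k$ on the set of measure $\pi$, and it is positive elsewhere. Therefore
$$0\ge\int_0^1(|D_\theta|-k)\,d\theta\ge\frac{|N|-k}2-\pi k .$$
Multiplying by $2V(W,k)$ gives (c). ∎

*Proof of Claim 7.* Let $j$ be the least integer in $[0,m]$ with $V_+(H,j)<T$, or let $j=m+1$ if there is none. Set $k=m-j$. Let $x$ attain $V_+(H,j-1)$ if $j\ge1$, and let $x=0$ otherwise.

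(a) If $|D\cap H|\le j-1$, the sum is at least $V_+(H,j-1)\ge T$. Otherwise $|D\cap L|\le m-j$.

(b) Take an optimal strategy on $W$. With $j$ mistakes in $H$, the adversary can hold the expected value of $f((S\cap H)\setminus D)$ to at most $V_+(H,j)<T$. With $k$ mistakes in $L$, it can hold that of $f((S\cap L)\setminus D)$ to at most $V(L,k)$. Subadditivity gives $V(W,m)\le T+V(L,k)$.

(c) By (B5), it suffices to include points independently with probabilities $y_i$. Let $Y(s)$ be the sum of $y_i$ over $i\in H\setminus D$ with $v_i>s$. The payoff exceeds $s$ with probability at least $1-e^{-Y(s)}\ge\frac12\min\{1,Y(s)\}$. Now integrate over $s\ge0$.

If $Y(0)\ge1$, then $Y(s)\ge1$ for all $s\le\tau$, and the integral is at least $\tau/2$. Otherwise it is at least $\frac12\int_0^\infty Y(s)\,ds=\frac12\sum_{i\in H\setminus D}y_iv_i$. ∎

*Proof of Claim 8.* Put $r=|W|-m$ and $V_W=V(W,m)$, and assume $V_W>0$. We mix two strategies equally.

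1. For $s=1,\dots,2\alpha$, apply Claim 7 with $T=V_+(W,m)/2^s$ and $\tau=T/(2\alpha)$. Let $\bar x$ be the average of the resulting vectors, and swap round $\bar x$.
2. Scan $W$ in increasing order of $v_i$. Starting from $X=\emptyset$, add a point to $X$ whenever $X$ remains a union of $\alpha$ independent sets. Output one of these $\alpha$ sets uniformly at random.

An adversary who uses its whole budget leaves only $r$ points of $W$, so $V_W\le V_+(W,m)\le rV_W$. Since $4^\alpha\ge2\alpha^2\ge2r$, one of the trials has $V_W/4\le T\le V_W/2$. Fix its $\tau,H,L,x,k$, and fix $D$ with $|D|\le m$.

Suppose first that $\sum_{i\in H\setminus D}x_iv_i\ge T$. The same sum for $\bar x$ is then at least $T/(2\alpha)=\tau$. By Claim 7(c), the first strategy earns at least $\tau/2\ge V_W/(16\alpha)$.

Otherwise $|D\cap L|\le k$, and $V(L,k)\ge V_W/2$. So some independent $S\subseteq L$ has $f(S\setminus D)\ge V_W/2$.

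Since $L$ is a prefix of the scan, $X\cap L$ is a base of $L$ in the union matroid. By (B6), some $Z\subseteq L$ satisfies
$$|X\cap L|=|L\setminus Z|+\alpha\,\mathrm{rk}(Z).$$
We always have $|X\cap(L\setminus Z)|\le|L\setminus Z|$ and $|X\cap Z|\le\alpha\,\mathrm{rk}(Z)$, so both are equalities. Hence $L\setminus Z\subseteq X$ and $|Z|\ge\alpha\,\mathrm{rk}(Z)$.

If $|Z|\ge r$, then (5) gives $V_W\le\tau r/\alpha\le\tau\alpha\le V_W/4$, which is impossible. Thus $\mathrm{rk}(Z)<r/\alpha\le\alpha$, and $f(S\cap Z)\le\tau\alpha\le V_W/4$. It follows that
$$f(X\setminus D)\ge f(S\setminus D)-f(S\cap Z)\ge V_W/4 .$$
By subadditivity, the second strategy earns at least $V_W/(4\alpha)$.

In both cases the mixture earns at least $V_W/(32\alpha)$. ∎

### A.4 Proof of Theorem 4

**Claim 9.** *Let $\gamma,K$ be positive integers with $b\ge12\gamma^2K$ and $m\ge6\gamma b$. Consider a randomized algorithm that makes at most $2^K/(2\gamma)$ queries and selects at most $b$ points. There is an instance with $n\le2m$ and $V\ge\gamma K/6$ on which the algorithm earns at most $5K/3$ against some $D$ of size $m$.*

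The claim gives a ratio of at least $\gamma/10$. Take
$$K=\lceil(d+1)\log_2(2m+b)\rceil,\qquad \gamma=\Big\lfloor\min\big\{\sqrt{b/(12K)},\ m/(6b)\big\}\Big\rfloor .$$
If $\gamma=0$, the first bound of the theorem is trivial. Otherwise $2^K/(2\gamma)\ge(2m+b)^d$, and the claim proves it.

For the second bound, keep $K$ and use the construction with batch size $b'=\min\{b,\lceil m^{2/3}K^{1/3}\rceil\}$. Append a class of $b-b'$ worthless points with quota $b-b'$. The rank is then $b$, and $n\le2m+b$. The bound follows from
$$m/b'\ge\tfrac12(m/K)^{1/3},\qquad\sqrt{b'/K}\ge\min\big\{\sqrt{b/K},\,(m/K)^{1/3}\big\}.$$
We treat positive losses after proving the claim.

*Proof of Claim 9.* Set $h=\gamma K$ and $r=12\gamma h\le b$. Take $n=m+r$ points. Split them into a set $W$ of size $6\gamma b$ and a nonempty remainder $Y$. For $R\subseteq W$, define
$$\rho_R(S)=\min\big\{h,\ |S\setminus R|+\min\{K,|S\cap R|\}\big\},$$
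$$f_R(S)=\rho_R(S\cap W)+\frac hr|S\cap W|+h\,|Y|\,|S\cap Y| .$$
The function $\rho_R$ is the rank function of a truncated partition matroid, so $f_R$ is monotone submodular. Our instances are the $f_R$ with $|R|=r$.

*The value is at least $h/6$.* Choose with equal probability a uniform point of $Y$, the set $R$, or a uniform $b$-subset of $W$. Any admissible $D$ spares at least $r$ points, so one of the following holds.

- It spares a point of $Y$. The first option then earns at least $h$.
- It spares $r/2$ points of $R$. The second option then earns at least $h/2$.
- It spares $r/2$ points of $W\setminus R$. The number $\xi$ of these that the third option selects is hypergeometric, with mean $h$ and variance at most $h$. That option earns at least $\mathbb E\min\{h,\xi\}=h-\frac12\mathbb E|\xi-h|\ge h-\frac12\sqrt h\ge h/2$.

*The algorithm earns little.* Fix its random seed and run it on $f_\emptyset$, obtaining a list of queries and an output $S_0$. Draw $R$ uniformly among the $r$-subsets of $W$.

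For each query $S$, fix a subset $S'\subseteq S\cap W$ of size $\min\{h,|S\cap W|\}$. If $|S'\cap R|\le K$, then $f_R(S)=f_\emptyset(S)$. The probability that this condition fails is at most
$$\binom hK\Big(\frac r{|W|}\Big)^K\le\Big(\frac{e\gamma}{6\gamma}\Big)^K\le2^{-K}.$$
By a union bound, the output $S_R$ on $f_R$ equals $S_0$ except with probability $1/(2\gamma)$. Hence
$$\mathbb E|S_R\cap R|\le\frac{br}{|W|}+\frac r{2\gamma}=\frac{2r}{3\gamma}.\tag{8}$$

Now average over seeds. Some fixed $R$ satisfies (8), with the expectation taken over the seed alone. Against $D=[n]\setminus R$, which has size $m$, the algorithm earns at most
$$K+\frac hr\cdot\frac{2r}{3\gamma}=\frac{5K}3 .\qquad∎$$

**Positive losses.** Use the same construction with $\gamma\ge19$ and $K$ large enough that $2^K/(2\gamma)\ge n^d$. Give every point the loss $\ell_i=3K/b$, and recall that batches have exactly $b$ points. No batch loses more than $3K$, so the value is at least $\gamma K/6-3K>0$.

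By (8), the algorithm's batch contains at least $2b/3$ mislabeled points in expectation. Its expected payoff is therefore at most $5K/3-2K<0$. This completes the proof of Theorem 4. ∎
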